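# STABILITY OF INVARIANT FLAGS FROM ONE INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fitted dynamical operators can be compared through their flags of invariant subspaces, ordered by decay time. The main guarantee behind this comparison is a stability theorem: a small perturbation moves no eigenvalue across the circles that separate the levels, and the chordal distance between the two flags is linear in the perturbation. We give a short, elementary proof of this theorem. We exhibit one function of a matrix, a weighted spectral norm of its top block minus the Frobenius norm of its bottom block, that increases under the rescaled perturbed operator. Its sign on vectors counts the eigenvalues, and its sign on a basis bounds the distance. The proof needs no resolvent, contour integral, continuity of eigenvalues, matrix equation, or fixed-point argument. It gives the full theorem, with a weaker hypothesis and a smaller constant.

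## 1 INTRODUCTION

An operator estimated from data carries an error, and so does everything computed from it. Anonymous (2027) represent an operator $A$ by the nested invariant subspaces of its most persistent modes, and compare two such *flags* with a chordal distance. How far can the flag move when $A$ is replaced by $A+E$? Their main theorem, Proposition 2 of that paper, answers with an explicit bound that does not depend on the dimensions of the subspaces. The difficulty is that $A+E$ need not be diagonalizable, so its eigenvectors cannot be estimated one at a time.

Three families of methods address such questions. The first integrates the resolvent along a contour (Kato, 1995), as the original proof does. The second writes the perturbed subspace as a graph and solves a Riccati equation (Stewart, 1973; Karow & Kressner, 2014), and Alam (2025) gives a recent simplified account. The third traps the subspace in a cone on which an indefinite function has a fixed sign. This idea underlies the inertia theorems (Ostrowski & Schneider, 1962; Cain, 1974) and the Lyapunov functions of hyperbolic dynamics (Lewowicz, 1980). Struski & Tabor (2012) and Struski et al. (2014) use cones to locate eigenvalues and invariant subspaces, and theirs is the work closest to ours.

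A cone of vectors controls the largest principal angle between two subspaces, whereas the chordal distance accumulates all the angles. We therefore use a cone of *matrices* and measure their two blocks in *different norms*. The statement that a basis lies in this cone is then already the desired estimate. The cone argument itself is classical. To our knowledge, this choice of cone is new.

**Contributions.** (1) We derive both conclusions of the stability theorem from one application of the triangle inequality to one function. (2) The argument enlarges the admissible perturbation from $\delta/(4\kappa)$ to $\delta/(3\kappa)$, and lowers the constant at level $\ell$ from $8\kappa^2r_\ell/g_\ell^2$ to $3\kappa^2/g_\ell$, in the notation of Prop. 1.

We state the result in sec. 2 and compare proofs in sec. 3. The complete proof is in sec. A.

## 2 METHODS

### 2.1 THE FLAG OF AN OPERATOR

We use the objects defined by Anonymous (2027). For $A\in\mathbb R^{d\times d}$, write $\rho_1\ge\dots\ge\rho_d$ for the moduli of its eigenvalues. Eigenvalues are always counted with algebraic multiplicity, and $A$ is *stable* if $\rho_1<1$.

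**Definition 1** (Signature and flag). Suppose that $\rho_n>\rho_{n+1}$ for at least $L$ indices $n\in\{1,\dots,d-1\}$. The first $L$ of them form the *signature* $\operatorname{sig}_L(A)=(n_1,\dots,n_L)$. The *flag* of $A$ is $\mathcal V_1\subset\dots\subset\mathcal V_L$, where $\mathcal V_\ell$ consists of the real vectors in the sum of the generalized eigenspaces for the $n_\ell$ eigenvalues of largest modulus.

That sum is closed under conjugation, so it is the complex span of $\mathcal V_\ell$, and $\dim\mathcal V_\ell=n_\ell$. Primes mark the corresponding objects for a second operator $A'$.

### 2.2 THE FLAG DISTANCE AND ITS STABILITY

**Definition 2** (Chordal distance). With $\Pi,\Pi'$ the orthogonal projectors onto subspaces $\mathcal V,\mathcal V'\subset\mathbb R^d$, put

$$d_c(\mathcal V,\mathcal V')^2=\tfrac12\|\Pi-\Pi'\|_F^2,\qquad d_{\mathcal{FL}}(A,A')^2=\sum_{\ell=1}^L d_c(\mathcal V_\ell,\mathcal V'_\ell)^2 .$$

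If both subspaces have dimension $n$ and the columns of $V'$ are an orthonormal basis of $\mathcal V'$, expanding the square gives

$$d_c(\mathcal V,\mathcal V')^2=n-\operatorname{tr}(\Pi\Pi')=\|(I-\Pi)V'\|_F^2. \tag{1}$$

**Proposition 1** (Stability of the flag). *Let $A$ and $A'=A+E$ be real $d\times d$ matrices with the same signature $(n_1,\dots,n_L)$. Suppose $A=S\Lambda S^{-1}$ over $\mathbb C$ with $\Lambda$ diagonal, and define from $A$*

$$\kappa=\|S\|_2\|S^{-1}\|_2,\qquad g_\ell=\rho_{n_\ell}-\rho_{n_\ell+1},\qquad r_\ell=\frac{\rho_{n_\ell}+\rho_{n_\ell+1}}2,\qquad \delta=\min_\ell g_\ell .$$

*Assume $\|E\|_F\le\delta/(3\kappa)$. Then each circle $|z|=r_\ell$ carries no eigenvalue of $A'$ and has exactly $n_\ell$ of them outside it. Moreover,*

$$d_{\mathcal{FL}}(A,A')\le 3\kappa^2\Big(\sum_{\ell=1}^L\frac1{g_\ell^2}\Big)^{1/2}\|E\|_F\le 8\kappa^2\Big(\sum_{\ell=1}^L\frac{r_\ell^2}{g_\ell^4}\Big)^{1/2}\|E\|_F. \tag{2}$$

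*If $A$ is stable, the right-hand side is at most $8\sqrt L\,\kappa^2\delta^{-2}\|E\|_F$.*

This contains Proposition 2 of Anonymous (2027), which assumes that $A$ is stable and $\|E\|_F\le\delta/(4\kappa)$, and asserts the eigenvalue count and the last two bounds. Here, as there, $A'$ may be unstable or defective.

*Proof sketch.* In the eigenbasis of $A$, cut a matrix $Y$ after row $n_\ell$ into blocks $Y_+$ and $Y_-$. For $\tau=3\kappa\|E\|_F/g_\ell$, the function $\tau\|Y_+\|_2-\|Y_-\|_F$ increases under $A'/r_\ell$. It is therefore nonpositive on orbits that decay forward in time, and nonnegative on orbits that decay backward. These two signs give the count and the distance. The details are in sec. A. □

**Remark 1** (Why two norms). Equation (1) calls for the Frobenius norm of the small block $Y_-$. The large block $Y_+$ should be measured in the spectral norm, because an orthonormal basis of an $n$-dimensional space has spectral norm $1$ but Frobenius norm $\sqrt n$. The familiar inequality $\|EY\|_F\le\|E\|_F\|Y\|_2$ makes the two choices compatible.

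**Remark 2** (Role of the signature). Equality of the signatures is used only to identify $\mathcal V'_\ell$ as the subspace for the $n_\ell$ leading eigenvalues of $A'$. Without it the count still holds, and (2) holds for the flag of $A'$ cut at the dimensions $n_1,\dots,n_L$ of $A$.

## 3 COMPARISON WITH EARLIER PROOFS

**Baselines.** We compare with the three methods of sec. 1, counting the work inside any perturbation theorem they invoke.

The *contour* proof (Anonymous, 2027, sec. F) bounds the resolvent of $A$ and extends the bound along $A+tE$ by a Neumann series. It then integrates a resolvent identity, identifies the ranges of the Riesz projectors, and shows that they are real and of constant rank. A separate lemma passes from oblique to orthogonal projectors.

The *Riccati* method is the shortest earlier route to the full theorem that we know. Applied in the eigenbasis of $A$, it also gives a constant of order $\kappa^2/g_\ell$, so we claim no novelty for that order. Lyu & Wang (2022, eq. (1.3)) record a spectral-norm bound of this kind. A self-contained version must derive the quadratic equation for an invariant graph, invert a Sylvester operator, and obtain a small solution by a fixed-point or continuation argument. It must also locate the perturbed eigenvalues, to show that this graph is the leading subspace, and then convert the graph bound to a chordal distance.

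The *vector cone* method (Struski et al., 2014) estimates expansion and contraction rates, solves a quadratic inequality for the opening of the cone, and places the spectral subspaces in complementary cones. Our Steps 2 and 3 follow the pattern of their Lemma 3.1, Theorem 3.2 and Proposition 2.3. With Euclidean norms the method bounds the largest principal angle. Passing to $d_c$ costs a factor $\sqrt{\min(n_\ell,d-n_\ell)}$, which (2) does not allow.

| Method | Eigenvalue count | Chordal distance |
|---|---|---|
| Contour | Homotopy of Riesz projectors | Resolvent integral and a projector lemma |
| Riccati | Separate localization argument | Small solution of a quadratic matrix equation |
| Vector cones | Cone inclusion | Loses a dimension factor |
| This paper | Sign of one function | Sign of the same function |

Table 1: How each method reaches the two conclusions of Prop. 1.

**Results.** Our proof contains a single perturbation estimate, inequality (3). It never constructs the perturbed subspace or its spectral projector. Besides elementary norm inequalities, it uses two consequences of the Jordan form. First, the space is the direct sum of the generalized eigenspaces, whose dimensions are the algebraic multiplicities. Second, $M^k\to0$ when all eigenvalues of $M$ have modulus less than $1$.

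## 4 CONCLUSION

The eigenvalue count and the Lipschitz bound for invariant flags both follow from the sign of one monotone function. Defining that function on matrices, with a different norm on each block, makes the classical cone argument give a dimension-free chordal bound directly.

**Limitations and future work.** We have not optimized the constant $3$. Like the original theorem, Prop. 1 does not bound $d_{\mathcal{FL}}$ between flags of different signatures, and it does not treat the grouping of moduli in finite precision. Remark 2 may be a starting point for the latter.

## A STABILITY BOUNDS

*Proof of Prop. 1.* We may assume $E\ne0$. Permuting the columns of $S$, which preserves $\kappa$, we order $\Lambda$ by decreasing modulus. Fix $\ell$, write $n,g,r$ for $n_\ell,g_\ell,r_\ell$, and note that $r\ge g/2>0$. Put

$$F=S^{-1}ES,\qquad B=S^{-1}A'S=\Lambda+F,\qquad \tau=3\kappa\|E\|_F/g .$$

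Then $0<\tau\le1$ and $\|F\|_F\le\kappa\|E\|_F=g\tau/3$. For a complex matrix $Y$ with $d$ rows and any number of columns, let $Y_+$ be its first $n$ rows and $Y_-$ the rest, and define

$$h(Y)=\tau\|Y_+\|_2-\|Y_-\|_F .$$

*Step 1: the inequality.* The first $n$ diagonal entries of $\Lambda$ have modulus at least $r+g/2$, and the others at most $r-g/2$. By the triangle inequality, for $Y\ne0$,

$$\begin{aligned}
h(BY)-r\,h(Y)&\ge\frac g2\Big(\tau\|Y_+\|_2+\|Y_-\|_F\Big)-\Big(\tau\|(FY)_+\|_2+\|(FY)_-\|_F\Big)\\
&\ge\frac{g\tau}2\|Y\|_2-\sqrt2\,\|FY\|_F\\
&\ge\Big(\frac12-\frac{\sqrt2}3\Big)g\tau\,\|Y\|_2>0 .
\end{aligned}\tag{3}$$

The second line uses $\tau\le1$, $\|Y\|_2\le\|Y_+\|_2+\|Y_-\|_F$, and $\|Z_+\|_2+\|Z_-\|_F\le\sqrt2\|Z\|_F$ for $Z=FY$. The third uses $\|FY\|_F\le\|F\|_F\|Y\|_2$.

*Step 2: the sign of $h$.* An eigenvector $y$ of $B$ with eigenvalue of modulus $r$ would satisfy $h(By)=r\,h(y)$, contrary to (3). So no eigenvalue lies on $|z|=r$, and $\mathbb C^d=\mathcal W_{\rm in}\oplus\mathcal W_{\rm out}$, the sums of the generalized eigenspaces of $B$ for the eigenvalues inside and outside this circle.

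Let $M=B/r$, so that $h(MY)\ge h(Y)$ for all $Y$ by (3). On $\mathcal W_{\rm in}$ we have $M^k\to0$. On $\mathcal W_{\rm out}$ the map $M$ is invertible and $M^{-k}\to0$. Hence

$$\begin{aligned}
h(Y)&\le\lim_{k\to\infty}h(M^kY)=0&&\text{if the columns of $Y$ lie in }\mathcal W_{\rm in},\\
h(Y)&\ge\lim_{k\to\infty}h(M^{-k}Y)=0&&\text{if the columns of $Y$ lie in }\mathcal W_{\rm out}.
\end{aligned}\tag{4}$$

*Step 3: the count.* By (4), a vector $y\in\mathcal W_{\rm out}$ with $y_+=0$ is zero, and so is a vector $y\in\mathcal W_{\rm in}$ with $y_-=0$. Thus $\dim\mathcal W_{\rm out}\le n$ and $\dim\mathcal W_{\rm in}\le d-n$. The dimensions add up to $d$, so $B$, and with it $A'$, has exactly $n$ eigenvalues outside the circle.

*Step 4: the distance.* Let the columns of $V'$ be an orthonormal basis of $\mathcal V'_\ell$. By Step 3 and the equality of signatures, the columns of $Y=S^{-1}V'$ lie in $\mathcal W_{\rm out}$. So (4) gives

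$$\|Y_-\|_F\le\tau\|Y_+\|_2\le\tau\|S^{-1}\|_2 .$$

Let $\Pi$ be the orthogonal projector onto $\mathcal V_\ell$. The first $n$ columns of $S$ lie in the complex span of $\mathcal V_\ell$, so $I-\Pi$ annihilates them. By (1),

$$d_c(\mathcal V_\ell,\mathcal V'_\ell)=\|(I-\Pi)SY\|_F\le\|S\|_2\|Y_-\|_F\le\kappa\tau=\frac{3\kappa^2}{g_\ell}\|E\|_F .$$

Squaring and summing over $\ell$ proves the first inequality in (2). The second follows from $g_\ell\le2r_\ell$. If $A$ is stable, then $r_\ell<1$ and $g_\ell\ge\delta$ give the last claim. □
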